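# Local Solutions of Kernel Value-at-Risk Portfolio Models: Two Adjacent Order Statistics Are Already Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how efficiently a local solution can be found when value at risk (VaR) is estimated by a weighted sum of $N$ ordered scenario losses. Suppose that an algorithm may perturb the returns within a tolerance given in binary and must then return a local minimizer. For historical VaR this takes polynomial time. We prove that the task is PLS-hard whenever the estimator has positive weights on two or more consecutive ranks and zero weights elsewhere, including on $N^{\delta}$ ranks at each end for a fixed $\delta>0$. Thus the smallest amount of kernel smoothing can make local optimization intractable. We also prove that finding a first-order stationary portfolio is CLS-complete for kernel VaR and quadratic VaR with standard kernels, when the bandwidth satisfies $h\to0$ and $Nh\ge N^{\delta}$. The hard instances need only budget and position constraints, but their returns have polynomially many digits.

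**Keywords:** portfolio selection • kernel VaR • local optimization • computational complexity

## 1. Introduction

Historical VaR is a single order statistic of the scenario losses. The kernel estimator of Parzen (1979) and the quadratic estimator of Cheng and Peng (2002) combine neighboring order statistics to gain stability. Cui et al. (2018) brought these estimators into portfolio selection. Since the resulting models are nonconvex, they sought local solutions by a block coordinate descent (BCD) method. Their convergence theorem gives an approximately feasible point that satisfies a first-order condition, either approximately or in the limit. It does not guarantee local optimality or bound the running time. We ask whether any method can have such guarantees.

Global optimization is known to be NP-hard for historical VaR (Benati and Rizzi 2007) and for nonconvex ordered weighted averages over polytopes (Baak et al. 2023). Lower bounds for local solutions concern other classes of objectives. For quadratic programs, finding a local minimizer is NP-hard (Ahmadi and Zhang 2022). Finding a Karush–Kuhn–Tucker (KKT) point is CLS-complete (Fearnley et al. 2024), even for bilinear polynomials (Anagnostides et al. 2026). Tian and So (2025) proved that testing stationarity of piecewise affine functions is hard, and Kornowski (2026) gave lower bounds for general nonsmooth functions. These results do not distinguish historical VaR from its smoothed versions.

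We make two contributions. First, we locate the point at which smoothing makes local optimization hard. With one order statistic, a local minimizer for arbitrarily close data can be found in polynomial time (Theorem 1). With positive weights on any window of two or more consecutive ranks away from the extremes, the same task is PLS-hard (Theorem 2). For a compactly supported kernel, this happens as soon as the smoothing window contains a multiple of $1/N$. Theorem 1 follows from an exchange argument of Matoušek (1995), which we adapt to degenerate data. Theorem 2 is our main result. We know of no earlier lower bound of this kind for a bounded number of order statistics.

Second, we consider the first-order condition used by Cui et al. (2018). It can be met in polynomial time for historical VaR. Meeting it is CLS-complete when the weights rise and fall over polynomially many ranks (Theorem 3), as they do for kernel VaR and quadratic VaR at bandwidths of order $N^{-1/5}$. Unless CLS is solvable in polynomial time, no method attains their guarantee in time polynomial in the input size and the number of requested digits.

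Section 2 defines the solution concepts. Section 3 treats historical VaR. Sections 4 and 5 prove the two lower bounds, and Section 6 concludes.

## 2. Problem Formulation and Preliminary Properties

### 2.1. The Portfolio Model

Let $R\in\mathbb Q^{N\times n}$ contain the returns of $n$ assets in $N$ scenarios, and let $V(x)=-Rx$ be the loss vector of portfolio $x$. Write $y_{[i]}$ for the $i$th smallest entry of $y$. The model is

$$
\text{(P)}\qquad \min_{x\in\Omega}\ \phi(V(x)),\qquad \phi(y)=\sum_{i=1}^N c_i\,y_{[i]} .
$$

Here $\Omega$ is a nonempty rational polytope whose constraints include the budget $\mathbf 1^Tx=1$ and any return target. By the budget constraint, every affine function of $x$ can serve as a scenario loss. Our lower bounds use

$$
\Omega_0=\{x:\mathbf 1^Tx=1,\ 0\le x_i\le 1/2\},
$$

which is the set in the experiments of Cui et al. (2018) with a redundant return target.

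Fix a rational confidence level $\alpha\in(1/2,1)$. Historical VaR puts weight one on rank $\lceil\alpha N\rceil$. Kernel VaR with a symmetric density $K$ and bandwidth $h$ uses

$$
c_i=\int_{(i-1)/N}^{i/N}\frac1hK\Big(\frac{s-\alpha}{h}\Big)\,ds. \tag{1}
$$

Quadratic VaR replaces $K(t)$ by $P_h(t)K(t)$, where $P_h$ is a quadratic polynomial determined by the truncated moments of $K$ (Cui et al. 2018, Equation (5)).

A *weight family* assigns a vector $c\in\mathbb Q^N$ to each $N$ in an infinite arithmetic progression, and is computable in time polynomial in $N$. Our lower bounds hold for each fixed family that meets their hypotheses. The reductions do not choose the weights.

PLS is the class of polynomial local search problems, and its subclass CLS equals $\mathrm{PPAD}\cap\mathrm{PLS}$ (Fearnley et al. 2023). Neither class is believed to be solvable in polynomial time. We use two complete problems.

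- Given a graph with nonnegative integer edge weights, finding a cut whose weight cannot be increased by moving one node is PLS-complete (Schäffer and Yannakakis 1991).
- Finding a KKT point for the minimization of a rational quadratic polynomial over $[0,1]^d$ is CLS-complete (Fearnley et al. 2024).

### 2.2. Solution Concepts

A permutation $\pi$ *sorts* $y$ if $y_{\pi(1)}\le\dots\le y_{\pi(N)}$. Define $c^\pi$ by $c^\pi_{\pi(i)}=c_i$. Since $\phi$ is linear on each sorting cone, its Clarke subdifferential is

$$
\partial\phi(y)=\operatorname{conv}\{c^\pi:\pi\text{ sorts }y\}. \tag{2}
$$

By Birkhoff's theorem, this set consists of the vectors $Pc$ with $P$ doubly stochastic and $P_{ti}=0$ whenever $y_t\ne y_{[i]}$. It therefore has a linear description of polynomial size.

A portfolio $x\in\Omega$ is *stationary* if it minimizes $g^TV(\cdot)$ over $\Omega$ for some $g\in\partial\phi(V(x))$. With $N_\Omega$ denoting the normal cone, this reads

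$$
0\in-R^T\partial\phi(V(x))+N_\Omega(x), \tag{3}
$$

which is condition (8) of Cui et al. (2018).

Suppose now that $c\ge0$, and let $p$ be the last rank with positive weight. For a set $U$ of $p$ scenarios, put

$$
\phi_U(y)=\sum_{i=1}^p c_i\,(y_U)_{[i]} .
$$

Call $U$ a *lower set* of $y$ if it indexes $p$ smallest entries. We have $\phi_U\ge\phi$, with equality at $y$ when $U$ is a lower set of $y$.

A portfolio $x$ is *trimmed stationary* if it is stationary for $\phi_U$ for some lower set $U$ of $V(x)$. In words, stationarity survives the deletion of $N-p$ largest losses, which carry no weight. This condition implies (3), and is equivalent to it unless the losses of ranks $p$ and $p+1$ are tied.

Finally, we state local optimization in backward-error form.

> **Problem LOCAL.** Given (P) and a rational $\epsilon>0$ in binary, find a matrix $R'$ with $\max_{t,i}|R'_{ti}-R_{ti}|\le\epsilon$ and a local minimizer of $\phi(-R'x)$ over $\Omega$.

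**Lemma 1.** *Stationarity of a given portfolio can be tested in polynomial time. If it fails, a feasible direction of strict descent can be computed in polynomial time. For $c\ge0$, every local minimizer of (P) is trimmed stationary.*

**Proof.** By the minimax theorem, $x$ fails to be stationary exactly when

$$
\min_{x'\in\Omega}\ \max_{g\in\partial\phi(V(x))} g^T\big(V(x')-V(x)\big)<0 .
$$

Dualizing the inner problem gives a linear program of polynomial size. Let $x'$ solve it with negative value. Some permutation sorts $V(x+s(x'-x))$ for all small $s\ge0$, so the objective strictly decreases along $x'-x$.

The same argument applies to $\phi_U$. If $U$ is a lower set at $x$, descent for $\phi_U$ implies descent for $\phi$, which proves the last claim. □

**Lemma 2.** *From $(R,c,\Omega)$ one can compute in polynomial time a rational $\epsilon_0>0$ with the following property. Suppose that rational $x\in\Omega$ and $y$ satisfy*

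$$
\|y-V(x)\|_\infty\le\epsilon_0,\qquad 
\operatorname{dist}_\infty\big(0,\,-R^T\partial\phi(y)+N_\Omega(x)\big)\le\epsilon_0 . \tag{4}
$$

*Then a stationary portfolio can be computed from $(x,y)$ in polynomial time. If $c\ge0$ and (4) holds with $\phi_U$ in place of $\phi$, for a lower set $U$ of $y$, that portfolio is trimmed stationary.*

**Proof.** The distance in (4) is the value of a linear program. In a second program, minimize $\tau\ge0$ over $x'\in\Omega$, keeping active all constraints that are active at $x$ and requiring

$$
V_s(x')\le V_t(x')+\tau\quad\text{whenever }y_s\le y_t .
$$

Both programs depend on $(x,y)$ only through an active set and an ordering. Their values are thus rationals whose size is polynomially bounded in the size of $(R,c,\Omega)$. These values are at most $\epsilon_0$ and $2\epsilon_0$, so both vanish for a suitable $\epsilon_0$ of polynomial size.

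Let $x'$ solve the second program. Every permutation that sorts $y$ sorts $V(x')$, and $N_\Omega(x)\subseteq N_\Omega(x')$. Both conclusions follow from (2). □

**Proposition 1.** *Finding a stationary portfolio is in CLS. For $c\ge0$, finding a trimmed stationary portfolio is in PLS.*

**Proof.** Consider the permutations $\pi$ that sort $V(x)$ for some $x\in\Omega$. Give $\pi$ the minimum objective value over these portfolios as its cost. This is a linear program; let $x^\pi$ be a canonical solution. If $x^\pi$ is not stationary, Lemma 1 yields a permutation of smaller cost. Costs have polynomial size, so they can be scaled and rounded to integers in the same strict order. This proves membership in PLS. For trimmed stationarity, apply the test to $\phi_U$ with $U=\{\pi(1),\dots,\pi(p)\}$.

For membership in PPAD, fix $\tau>0$. Split the sorted entries of $y$ into clusters at the gaps larger than $s$. Let $g(y,s)$ give each entry the average weight of the ranks in its cluster, and set

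$$
g(y)=\frac1\tau\int_0^\tau g(y,s)\,ds .
$$

The ordered clusters of $y$ and $y'$ agree unless $s$ is within $2\|y-y'\|_\infty$ of a gap of $y$. Hence $g$ is Lipschitz with constant $8N\|c\|_\infty/\tau$. Replacing each cluster at $s=\tau$ by its smallest entry gives a vector $\bar y$ with $\|\bar y-y\|_\infty\le N\tau$ and $g(y)\in\partial\phi(\bar y)$.

Let $x^+$ be the Euclidean projection of $x+R^Tg(V(x))$ onto $\Omega$. This self-map of a polytope is computable in polynomial time and has a Lipschitz constant of polynomial bit size. For such maps, finding $x$ with $\|x^+-x\|_\infty\le\tau$ is in PPAD (Etessami and Yannakakis 2010). Since $x-x^++R^Tg(V(x))\in N_\Omega(x^+)$, the pair $(x^+,\overline{V(x)})$ satisfies (4) for a suitable $\tau$ of polynomial size. Lemma 2 completes the proof. □

## 3. An Insertion Method for Historical VaR

Let $\phi(y)=y_{[p]}$. For a nonempty set $S$ of scenarios, define

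$$
\nu(S)=\min_{x\in\Omega}\max_{t\in S}V_t(x).
$$

Call $S$ *tight* if some $x\in\Omega$, called a witness, has $V_t(x)\le\nu(S)$ for $t\in S$ and $V_t(x)\ge\nu(S)$ for $t\notin S$. Two linear programs decide tightness. Since $\phi_U$ is now a maximum, the trimmed stationary portfolios are exactly the witnesses of tight sets of size $p$.

Matoušek (1995) used the cheapest insertion of a violated constraint to connect the bases of a nondegenerate LP-type problem. The next lemma is that step without the nondegeneracy assumption.

**Lemma 3.** *If $S$ is empty or tight and $|S|<N$, then $S\cup\{j\}$ is tight for some $j\notin S$.*

**Proof.** Let $\nu'=\min_{j\notin S}\nu(S\cup\{j\})$, attained at a portfolio $x'$. If $S$ is empty, all losses are at least $\nu'$ on $\Omega$, and $x'$ is a witness.

Otherwise let $x$ be a witness for $S$. For $t\notin S$,

$$
V_t(x)=\max_{s\in S\cup\{t\}}V_s(x)\ge\nu' .
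$$

At $x'$, some loss outside $S$ is at most $\nu'$. Move from $x$ toward $x'$, and stop at the first point where a loss $V_j$ with $j\notin S$ equals $\nu'$. All losses outside $S$ are at least $\nu'$ there. The losses in $S$ are at most $\nu'$ at both ends of the segment, and hence along it. Thus $\nu(S\cup\{j\})=\nu'$, and the stopping point is a witness. □

**Algorithm 1** (Insertion method for historical VaR)

*Step 0.* Set $S=\emptyset$.

*Step 1.* Test the scenarios $j\notin S$ until $S\cup\{j\}$ is tight. Add that $j$ to $S$.

*Step 2.* If $|S|=p$, return a witness for $S$. Otherwise go to Step 1.

**Theorem 1.** *For historical VaR, Algorithm 1 finds a trimmed stationary portfolio by solving at most $2pN$ linear programs, and LOCAL is solvable in polynomial time. For fixed $\Omega$ and Lebesgue-almost every real $R$, every trimmed stationary portfolio is a strict local minimizer.*

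**Proof.** Lemma 3 gives the first claim. Now raise every loss outside the final set $S$ by $\epsilon$. Near the returned portfolio, the new objective equals $\max_{t\in S}V_t$, which that portfolio minimizes. This solves LOCAL.

For the last claim, fix $U$ with $|U|=p$. Adding a common vector to the rows in $U$ changes $\nu(U)$ concavely, and the minimizer is unique wherever this concave function is differentiable. By Fubini's theorem, the minimizer $x_U$ is unique for almost every choice of these rows. Since $x_U\ne0$, almost every choice of the other rows gives $V_t(x_U)\ne\nu(U)$ for all $t\notin U$. If $U$ is then tight, the objective equals $\max_{t\in U}V_t$ near $x_U$. There are finitely many sets $U$, so the claim follows. □

## 4. A Lower Bound for Local Solutions

In this section $c\ge0$, and we normalize $\sum_ic_i=1$. We assume that, for a fixed $\delta>0$ and all large $N$ in the family,

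$$
c_*:=\min\{c_{p-1},c_p\}>0,\qquad\text{and the first and last }\lceil N^\delta\rceil\text{ weights vanish.} \tag{5}
$$

We reduce from local maximum cut. The retained scenarios will record a cut, and a portfolio may disagree with that record at one node for a small loss. This loss occupies rank $p$, while the weight on rank $p-1$ prevents any other disagreement.

### 4.1. Assets and Basic Portfolios

Take a graph on nodes $1,\dots,k$, where $k\ge3$. Let $T=\{\pm1,\dots,\pm k\}$ be the set of *literals*. A cut is a set $Z\subset T$ containing exactly one of $j$ and $-j$ for each node $j$. Write $W(Z)$ for its weight.

There is a *main asset* $(i,\{s,t\})$ for each node $i$ and each pair of literals with $|s|\ne|t|$. There are also two *auxiliary assets* of each type $j=1,\dots,k$. Let $n$ be the total number of assets.

A nonnegative portfolio is *consistent* if the two auxiliary assets of each type have equal holdings and

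$$
x_{i,\{t,j\}}+x_{i,\{t,-j\}}=x_{i,\{t,l\}}+x_{i,\{t,-l\}} \tag{6}
$$

for all nodes $i$, literals $t$, and distinct nodes $j,l\ne|t|$. These are the usual equations for pairwise marginals (Sherali and Adams 1990). They will be enforced by scenarios and are not added to $\Omega_0$.

We single out two kinds of *basic portfolios*. The portfolio $x^{Z,i}$ is uniform on the assets $(i,\{s,t\})$ with $s,t\in Z$. The portfolio $x^j$ is uniform on the two auxiliary assets of type $j$. All basic portfolios are consistent and lie in $\Omega_0$.

For each literal $t$, define linear forms $A_t$ and $B_t$ as follows. All unlisted coefficients are zero.

- A main asset $(i,e)$ with $-t\in e$ has coefficient one in $A_t$ if $|t|\ne i$, and in $B_t$ if $|t|=i$.
- An auxiliary asset of type $j$ has coefficient one in $A_{-1},\dots,A_{-(j-1)}$ and in $B_{-j}$.

For a basic portfolio $v$, let $C(v)=\{t:A_t(v)=0\}$. Exactly one literal, denoted $o(v)$, has $B_t(v)>0$. Explicitly,

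$$
\begin{aligned}
C(x^{Z,i})&=Z\cup\{i,-i\}, & o(x^{Z,i})&=\text{the literal of node }i\text{ outside }Z,\\
C(x^j)&=T\setminus\{-1,\dots,-(j-1)\}, & o(x^j)&=-j .
\end{aligned} \tag{7}
$$

With $M=k2^k$, choose a linear cost $E$ such that

$$
E(x^{Z,i})=-M\,W(Z)+(i-1)2^k+\sum_{j\in Z,\,j>0}2^{j-1},\qquad E(x^j)=M+k-j .
$$

Such a form exists. The first expression is a sum of terms that each depend on $i$ and the literals of at most two nodes. Each term, multiplied by $\binom k2$, can be charged to the assets of one pair of nodes.

The basic portfolios have distinct integer costs. A heavier cut is always cheaper, and $E(x^1)>\dots>E(x^k)>E(x^{Z,i})$. Let $L$ be the largest absolute coefficient of $E$.

**Lemma 4.** *Let $S\subseteq T$ with $|S|\ge k$. The set $F(S)$ of consistent portfolios with $A_t(x)=0$ for all $t\in S$ is nonempty. It is the convex hull of the basic portfolios $v$ with $S\subseteq C(v)$.*

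**Proof.** These basic portfolios lie in $F(S)$, and $x^1$ is one of them. Conversely, the forms $A_t$ have nonnegative coefficients, and no consistency equation links different indices $i$ or different auxiliary types. It therefore suffices to treat $x\in F(S)$ supported on the main assets of one index $i$.

By (6), $\binom k2x$ gives a probability distribution on the literals of each pair of nodes, and these distributions have consistent one-node marginals. If $t\in S$ and $|t|\ne i$, then $-t$ has probability zero. Thus $S$ contains at most one literal of each node other than $i$. Since $|S|\ge k$, at least $k-2$ of these nodes have a deterministic literal.

Choose $l\ne i$ so that all nodes outside $\{i,l\}$ are deterministic. The distribution on the pair $\{i,l\}$ then defines a distribution on cuts with all the prescribed pairwise marginals. So $x$ is a mixture of portfolios $x^{Z,i}$. By nonnegativity, each portfolio in the mixture has $A_t=0$ on $S$. □

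### 4.2. Scenarios

Set

$$
H=n\cdot n!,\qquad \kappa=\frac{c_*}{(L+1)H},\qquad\theta=\frac\kappa4 .
$$

The loss in scenario $t$ is $V_t=Y_t+\kappa E$, where the functions $Y_t$ are:

- **(a)** $A_t+\theta B_t$ for each literal $t$;
- **(b)** $k+1$ copies of the residual of each consistency equation, and $k+1$ copies of its negative;
- **(c)** enough copies of the constant $0$ to bring the total in (a)–(c) to $p+k$;
- **(d)** $N-p-k$ copies of the constant $2$.

Choose $N$, polynomial in $k$, so that $N^\delta$ is at least the number of scenarios in (a) and (b). By (5), the counts in (c) and (d) are nonnegative. All data have polynomial size.

The common term $\kappa E$ does not affect the order of the losses. On $\Omega_0$, the functions in (a)–(c) are at most one, so every lower set consists of scenarios from (a)–(c).

**Lemma 5.** *Let $U$ be any set of $p$ scenarios from (a)–(c), and let $S$ be its set of literals. Let $v$ be the cheapest basic portfolio with $S\subseteq C(v)$. Then $v$ is the only stationary portfolio for $\phi_U$ on $\Omega_0$.*

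**Proof.** The set $U$ omits exactly $k$ scenarios from (a)–(c). Hence $|S|\ge k$, and $U$ contains a copy of each signed residual.

A stationary portfolio $x$ exists, since a global minimizer is one. Put $\beta=\|x-v\|_1$. Let $\gamma$ be the largest of the absolute residuals at $x$ and the numbers $A_t(x)$ for $t\in S$. We show that $\beta=0$.

*The cost.* We use the following error bound (Schrijver 1986, Theorem 10.5). Suppose that a feasible linear system in $n$ variables has the property that the inverses of its nonsingular submatrices have entries at most $\Theta$ in absolute value. Then a point violating it by at most $\gamma$ is within $n\Theta\gamma$ of a solution in the maximum norm.

The system defining $F(S)$ has coefficients in $\{0,\pm1\}$, so $\Theta=(n-1)!$ is valid. Thus some $\hat x\in F(S)$ has $\|x-\hat x\|_1\le H\gamma$. By Lemma 4 and the distinct integer costs, $E(\hat x)-E(v)\ge\|\hat x-v\|_1/2$. Therefore

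$$
E(x)-E(v)\ge\beta/2-(L+1)H\gamma . \tag{8}
$$

*The ordered losses.* For $t\in U$, put $\Delta_t=Y_t(x)-Y_t(v)$. For a literal $t\in S$,

$$
\Delta_t=A_t(x)+\theta\big(B_t(x)-B_t(v)\big)\ge A_t(x)-\theta\beta . \tag{9}
$$

For every $t\in U$ other than $o=o(v)$, we have $Y_t(v)=0$ and hence $\Delta_t=Y_t(x)$. In particular, $\max_{t\in U}\Delta_t\ge\gamma-\theta\beta$.

Fix any ordering $\pi$ of $U$ that sorts the losses at $x$. It has two properties.

First, $\Delta_{\pi(i)}\ge-\theta\beta$ whenever $c_i>0$. For a literal, this follows from (9). For other scenarios, note that only functions in (b) can be negative and that there are at most $N^\delta$ of them. By (5), a rank with positive weight therefore has $Y_{\pi(i)}(x)\ge0$.

Second, one of $\pi(p-1)$ and $\pi(p)$ maximizes $\Delta_t$ over $U$. Indeed, let $t^*$ be the highest-ranked scenario other than $o$. It has rank $p-1$ or $p$, and it maximizes $\Delta_t$ over $U\setminus\{o\}$. If $o\in U$ and $\Delta_o>\Delta_{t^*}$, then $Y_o(x)\ge\Delta_o>Y_{t^*}(x)$, so $o$ has rank $p$.

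These properties give

$$
\sum_{i=1}^p c_i\big(\Delta_{\pi(i)}+\theta\beta\big)\ge c_*\gamma .
$$

By (2), every $g\in\partial\phi_U(V(x))$ thus satisfies $\sum_{t\in U}g_t\Delta_t\ge c_*\gamma-\theta\beta$.

*Stationarity.* Take a vector $g$ that certifies stationarity of $x$. Its entries sum to one and $v\in\Omega_0$, so (8) yields

$$
0\ \ge\ g^T\big(V(x)-V(v)\big)\ \ge\ c_*\gamma-\theta\beta+\frac{\kappa\beta}2-\kappa(L+1)H\gamma\ =\ \frac{\kappa\beta}{4}.
$$

Hence $x=v$. □

### 4.3. The Hardness Result

**Theorem 2.** *Fix any nonnegative weight family satisfying (5). Even for $\Omega=\Omega_0$,*

*(i) finding a trimmed stationary portfolio is PLS-complete;*

*(ii) LOCAL is PLS-hard.*

**Proof.** Membership in (i) is Proposition 1. In the instance above, let $x$ be trimmed stationary with lower set $U$. By Lemma 5, $x$ is the cheapest basic portfolio $v$ with $S\subseteq C(v)$.

All numbers $Y_t(v)$ are nonnegative. They vanish on the $p-k$ scenarios in (b) and (c), and on the literals in $C(v)\setminus\{o(v)\}$, of which there are at least $k$. The lower set $U$ therefore contains only zeros, and

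$$
S\subseteq C(v)\setminus\{o(v)\}.
$$

By (7), each of the following cases gives a cheaper basic portfolio $v'$ with $S\subseteq C(v')$, which is impossible.

- If $v=x^j$ with $j<k$, take $v'=x^{j+1}$.
- If $v=x^k$, take $v'=x^{Z,1}$ with $Z=\{1,\dots,k\}$.
- If $v=x^{Z,i}$ and moving node $j$ gives a heavier cut $Z'$, take $v'=x^{Z',j}$.

Thus $x=x^{Z,i}$ for a locally maximal cut $Z$, which can be read from its support. This proves (i).

For (ii), take $\epsilon=\epsilon_0$ from Lemma 2. Let $R'$ be any matrix within this tolerance, and let $x$ be a local minimizer for $R'$. By Lemma 1, $x$ is trimmed stationary for $R'$. Both $x$ and its certifying subgradient have $\ell_1$-norm one, so $(x,-R'x)$ satisfies the trimmed form of (4) for $R$. Lemma 2 now gives a trimmed stationary portfolio for $R$, and hence a locally maximal cut. □

The proof of (ii) applies to every matrix in a neighborhood of $R$. The hardness is therefore not caused by exact ties or rank deficiency in the data.

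**Corollary 1.** *Let $K$ be positive on $(-1,1)$ and zero outside $[-1,1]$. Let $0<h(N)\le(1-\alpha)/2$, and suppose that (1) defines a weight family.*

*(i) LOCAL is solvable in polynomial time on the instances for which $(\alpha-h,\alpha+h)$ contains no multiple of $1/N$.*

*(ii) If this interval contains a multiple of $1/N$ for all large $N$ in the family, LOCAL is PLS-hard. This holds whenever $h>1/(2N)$. It holds for arbitrarily small $h$ if $\alpha N$ is an integer.*

**Proof.** The positive weights belong to the cells $((i-1)/N,i/N)$ that meet the interval. In (i) there is one such cell, and Theorem 1 applies. In (ii) there are at least two consecutive cells, with $\Omega(N)$ zero weights on each side, and Theorem 2 applies. □

## 5. A Lower Bound for First-Order Stationary Points

We now turn to the weaker condition (3). The weights may have either sign and need not vanish anywhere, which allows Gaussian kernels and quadratic VaR.

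An interval of ranks is a *fall of order $m$* if it has at least $2m$ ranks, $c$ is nonincreasing on it, and each of its first $m$ weights exceeds each of its last $m$ weights. A *rise* is a fall of $-c$.

### 5.1. Representing Sums of Absolute Values

Consider a function $F=\lambda_0+\sum_r\sigma_r|\lambda_r|$ with affine $\lambda_r$ and signs $\sigma_r=\pm1$. For numbers $z_r\in[-1,1]$, obtain $F_z$ by replacing each negative term $-|\lambda_r|$ by $-z_r\lambda_r$. Call $z$ *admissible* at $w$ if $z_r\lambda_r(w)=|\lambda_r(w)|$ for these terms. A point is *critical* on a set if it minimizes $F_z$ over that set for some $z$ admissible at the point.

**Lemma 6.** *Suppose that $c$ has a rise and a fall of order $2m^2$ on disjoint intervals, and that $F$ has fewer than $m$ absolute values. One can construct in polynomial time returns for which every stationary portfolio on $\Omega_0$ is critical for $F$.*

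**Proof.** After adding a constant, $\lambda_0\ge0$ on $\Omega_0$, so we treat it as a term $+|\lambda_0|$.

Call an interval $[i,i']$ a *block of capacity $k$* if $c$ is monotone on it, its first $k$ weights are equal, its last $k$ weights are equal, and $c_i\ne c_{i'}$. If the fall has at least $2m-1$ strict steps, it contains $m$ disjoint blocks of capacity one. Otherwise it has at most $2m-1$ constant runs. Its first and last $2m^2$ weights then each contain $m$ equal consecutive weights, giving a block of capacity $m$. The same holds for the rise.

Assign the positive terms to rising blocks and the negative terms to falling blocks. Fill unused capacity with $\lambda_r=0$. For a term assigned to $[i,i']$, create the two losses

$$
i\pm\frac{\beta\lambda_r(x)}{|c_{i'}-c_i|},
$$

where the common factor $\beta>0$ makes every such fraction at most $1/3$ in absolute value on $\Omega_0$. Fill the rest of that block with the constant loss $i$. Give each rank $i$ outside the blocks the constant loss $i$.

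The scenarios of a block always occupy its own ranks. If $\lambda_r(x)\ne0$, the larger of its two losses receives weight $c_{i'}$ and the smaller receives $c_i$. If $\lambda_r(x)=0$, both receive weights between these values. Hence every $g\in\partial\phi(V(x))$ satisfies

$$
g^TV(\cdot)=\text{constant}+\beta\sum_r\sigma_rz_r\lambda_r(\cdot),
$$

with $|z_r|\le1$ and $z_r\lambda_r(x)=|\lambda_r(x)|$. The sum is at most $F_z$ on $\Omega_0$, with equality at $x$. If $x$ minimizes the sum, it therefore minimizes $F_z$. □

### 5.2. Simulating a Quadratic Program

Let $q$ be a quadratic polynomial on $[0,1]^d$. Write $\Pi$ for the projection onto this cube, and put

$$
D(\xi)=\Pi(\xi-\nabla q(\xi))-\xi .
$$

The KKT points are the zeros of $D$. On the cube, $\nabla q^TD\le-\|D\|_2^2$ and $\|D\|_\infty\le1$.

We use the sawtooth approximation of a square (Yarotsky 2017). Define $T_0(t)=t$ and $T_{k+1}=2|T_k|-1$. The identity $T_k^2=|T_k|-\frac14+\frac14T_{k+1}^2$ gives

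$$
t^2=\sum_{k=0}^{L-1}4^{-k}\Big(|T_k(t)|-\frac14\Big)+4^{-L}T_L(t)^2 . \tag{10}
$$

The last term is $2^{1-L}$-Lipschitz on $[-1,1]$.

We enforce these recursions by penalties with geometrically decreasing weights, a device that goes back to Krentel (1990) and is also used by Fearnley et al. (2024). Direct penalties create unwanted critical points where some $T_k$ vanishes. We remove them by shifting each concave kink according to the direction of descent.

**Lemma 7.** *Let $t,t'\in[-1,1]$ with $|t-t'|\le2^{-k}$, and let $\theta>0$. Suppose that $z\in[-1,1]$ equals the sign of $T_k(t)+\theta T_k(t')$ whenever this number is nonzero. Then the directional derivative of $|T_k|-zT_k$ at $t$ toward $t'$ is nonpositive.*

**Proof.** We may assume $t\ne t'$. If $T_k(t)T_k(t')>0$, the function vanishes near $t$.

Otherwise the segment contains a zero of $T_k$. Within distance $2^{-k}$ of a zero, $T_k$ is affine and nonconstant. Changing the signs of $T_k$ and $z$ if necessary, assume that $T_k$ increases from $t$ to $t'$. If $T_k(t)=0$, then $z=1$ and the function vanishes on the segment. If $T_k(t)<0$, the function equals $-(1+z)T_k$ near $t$, which does not increase toward $t'$. □

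**Lemma 8.** *Given $q$ and a rational $\eta\in(0,1]$, one can construct in polynomial time a function $F(\xi,u)$ of the form in Section 5.1 and a nonnegative piecewise affine map $u(\xi)$ with the following property. On any set containing $G=\{(\xi,u(\xi)):\xi\in[0,1]^d\}$, every critical point of $F$ lies in $G$ and satisfies $\|D(\xi)\|_\infty\le\eta$.*

**Proof.** Write $q=q_0+\sum_r\gamma_rt_r^2$, where $q_0$ is affine and each $t_r$ has the form $(\xi_i\pm\xi_j)/2$. Choose $L\ge1$ with $2^{1-L}\sum_r|\gamma_r|\le\eta/2$. Put $\xi^+=\xi+2^{-L}D(\xi)$.

*Construction.* A *gate* is an equation $u_j=|\ell_j|$, where $\ell_j$ is affine in $\xi,u_1,\dots,u_{j-1}$. The *primary* gates $1,\dots,J_0$ compute $|T_k(t_r(\xi))|$ for all $r$ and all $k<L$. The *secondary* gates $J_0+1,\dots,J$ first compute $\xi^+$, using $\Pi(t)=(|t|-|t-1|+1)/2$ in each coordinate, and then compute $|T_k(t_r(\xi^+))|$. Let $u(\xi)$ be the vector of gate values.

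For a primary gate $j$, let $\ell_j^+$ be the argument of the corresponding gate at $\xi^+$. For a secondary gate, put $\ell_j^+=0$. Let $\ell_0$ be the affine function of $\xi$ and the primary variables obtained by substituting (10) into $q$ and dropping the remainders.

Let $a\ge2$ bound the sum of the absolute variable coefficients in each of $\ell_0,\dots,\ell_J$. Set $\Lambda=a^{J+1}$, $b=8\Lambda$, and

$$
\omega_j=\begin{cases}b^{J_0+1-j},&0\le j\le J_0,\\[2pt] \frac\eta2\,b^{J_0-j},&J_0<j\le J,\end{cases}
\qquad\theta=\frac{\omega_J}{b\sum_{j=1}^{J_0}\omega_j}.
$$

Define

$$
F=\ell_0+\omega_0\sum_{i=1}^d\big(|\xi_i|+|\xi_i-1|\big)+\sum_{j=1}^J\omega_j\Big(|u_j-\ell_j|+|u_j+\ell_j|-u_j-|\ell_j+\theta\ell_j^+|\Big).
$$

Since $\omega_{j+1}\le\omega_j/b$, for $0\le i\le J$ we have

$$
\Lambda\Big(1_{\{i\le J_0\}}+2\sum_{j>i}\omega_j+\frac{\omega_J}b\Big)\le\frac{6\Lambda\omega_i}{b}=\frac34\,\omega_i . \tag{11}
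$$

*Points outside $G$.* Put $e_j=\big|u_j-|\ell_j|\big|$ and $\bar\ell_j(\xi)=\ell_j(\xi,u(\xi))$. Induction over the gates shows that every $\bar\ell_j$ is $\Lambda$-Lipschitz in the maximum norm, and that

$$
|\ell_j-\bar\ell_j|\le\Lambda\sum_{i<j}e_i\quad(j\ge1),\qquad|\ell_0-\bar\ell_0|\le\Lambda\sum_{i\le J_0}e_i .
$$

Moreover,

$$
|u_j-\ell_j|+|u_j+\ell_j|-u_j\ge|\ell_j|+e_j,
$$

with equality when $e_j=0$. Together with (11), these bounds give, for every $z$,

$$
F_z(\xi,u)-F_z(\xi,u(\xi))\ge\frac14\sum_{i=1}^J\omega_ie_i .
$$

By (11) with $i=0$, the terms of $F_z(\xi,u(\xi))$ other than the $\omega_0$ term have total Lipschitz constant at most $\frac34\omega_0$. Projecting $\xi$ onto the cube lowers the $\omega_0$ term by $2\omega_0\|\xi-\Pi\xi\|_1$. Thus every point outside $G$ has a larger value of $F_z$ than $(\Pi\xi,u(\Pi\xi))\in G$, and is not critical.

*Points in $G$.* Let $z$ be admissible at $(\xi,u(\xi))$. We differentiate $F_z(\cdot,u(\cdot))$ at $\xi$ in the feasible direction $D=D(\xi)$.

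- By (10), $\bar\ell_0$ contributes at most $-\|D\|_2^2+\frac\eta2\|D\|_\infty$.
- The $\omega_0$ term is constant on the cube.
- Each primary term $\omega_j(|\bar\ell_j|-z_j\bar\ell_j)$ contributes at most zero by Lemma 7, since $|t_r(\xi^+)-t_r(\xi)|\le2^{-L}$.
- The secondary terms and the terms containing $\theta$ have total Lipschitz constant at most $\Lambda(2\sum_{j>J_0}\omega_j+\omega_J/b)\le\eta/2$.

The derivative is therefore at most $-\|D\|_2^2+\eta\|D\|_\infty$. At a critical point it is nonnegative, so $\|D\|_\infty\le\eta$. □

### 5.3. The Hardness Result

**Theorem 3.** *Fix $\delta>0$ and a weight family that, for all large $N$, has a rise and a fall of order at least $N^\delta$ on disjoint intervals. Finding a portfolio satisfying (3) is CLS-complete, even for $\Omega=\Omega_0$. Finding a pair satisfying (4), with the tolerance given in binary, is CLS-hard.*

**Proof.** Membership is Proposition 1. For hardness, take a quadratic polynomial $q$ on $[0,1]^d$. The map $D$ is affine on each polytope obtained by prescribing whether every $\xi_i-\partial_iq(\xi)$ is at most zero, in $[0,1]$, or at least one. The minimum of $\|D\|_\infty$ on such a polytope is a rational of polynomial size. We can therefore choose $\eta$ of polynomial size so that any point of the cube with $\|D\|_\infty\le\eta$ yields an exact KKT point by linear programming.

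Apply Lemma 8, and compute an upper bound $M\ge1$ on the $\ell_1$-norm over $G$. Substitute

$$
(\xi,u)=2M(x_1,\dots,x_{n-2}).
$$

The image of $\Omega_0$ contains $G$, because the last two assets can share the unused budget equally. For a polynomially large $N$, Lemma 6 gives returns whose stationary portfolios are critical for $F$. Each of them yields a KKT point of $q$. The claim about (4) follows from Lemma 2. □

**Corollary 2.** *Let $K$ be the uniform, Epanechnikov, or Gaussian kernel. Let $h(N)$ be rational and computable in time polynomial in $N$, with $h\to0$ and $Nh\ge N^\delta$ for a fixed $\delta>0$. Then the conclusions of Theorem 3 hold for kernel VaR and quadratic VaR. In the Gaussian case, the weights may be any weight family within $N^{-3}$ of the exact values.*

**Proof.** In the variable $t=(s-\alpha)/h$, the weights integrate $K$ or $P_hK$ over consecutive intervals of length $1/(Nh)$. As $h\to0$, the formula for $P_h$ converges coefficientwise to

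$$
\frac{m_4-m_2t^2}{m_4-m_2^2},\qquad m_j=\int t^jK(t)\,dt .
$$

For kernel VaR with the uniform kernel, the intervals inside $[1/2,3/2]$ form a fall of order $\Omega(Nh)$.

In every other case, there is a fixed small $t_0>0$ such that the derivative of the integrand is at most a negative constant on $[t_0,2t_0]$ for all large $N$. Consecutive weights there decrease by $\Omega((Nh)^{-2})$, and this decrease survives errors of $N^{-3}$. We again obtain a fall of order $\Omega(Nh)$. The same argument on the reflected interval gives a rise. □

## 6. Conclusion

Smoothing historical VaR has a computational price even when only a local solution is sought. With one order statistic, a local minimizer for arbitrarily close data can be computed in polynomial time. With positive weights on two or more consecutive ranks away from the extremes, the same task is PLS-hard. When the weights rise and fall over polynomially many ranks, even the first-order condition targeted by the BCD method is CLS-complete.

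These are worst-case results for returns with polynomially many digits and tolerances given in binary. They do not exclude efficient methods at inverse-polynomial tolerances, and they are compatible with the good empirical performance reported by Cui et al. (2018). We leave open the complexity of condition (3) when the number of positive weights is a constant greater than one.
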